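# Beyond saturation: minimax rates for the diffusion coefficient from unlabelled SDE paths with a common starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ independent copies of a scalar, uniformly elliptic diffusion start from the same point and be observed at the times $k/n\in[0,1]$. At each time the $N$ positions are recorded, but not the paths to which they belong. For $(\log n)^2\le N\le n^\gamma$, with $\gamma$ arbitrary but fixed, we find up to constants the minimax squared $L^2$ risk for a $\beta$-Hölder squared diffusion coefficient, $\beta\ge2$, on a compact interval. The risk saturates when $N$ reaches $\sqrt n$. We show that this saturation is temporary, and that what follows depends on the drift.

If the drift is known to be zero, the risk passes through the smoothness-free rates $N^{-1/2}n^{-3/4}$ and $N^{-1}$, and returns to the labelled rate $(Nn)^{-2\beta/(2\beta+1)}$ at $N=n^{2\beta}$. If the drift is only known to be bounded with a bounded derivative, and the interval avoids the starting point, saturation lasts until $N=n^{3/2}$. The risk then has order $N^{-2\beta/(2\beta+1)}$, and finally $(Nn)^{-2\beta/(2\beta+3)}$. The lower bounds rest on a non-asymptotic bound for the Fisher information of unlabelled data.

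## 1 Introduction

Let $X^1,\dots,X^N$ be independent solutions of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\in[0,1],\qquad X_0=0,\tag{1.1}$$
and put $t_k=k/n$. The *labelled sample* is the array $(X^j_{t_k})_{j,k}$. The *unlabelled sample* retains, for each $k$, only the unordered collection $\{X^1_{t_k},\dots,X^N_{t_k}\}$. We ask how accurately $a=\sigma^2$ can be estimated from the unlabelled sample.

### 1.1 Motivation

For the labelled sample, Ella-Mintsa (2024, 2025) studies the squared-risk rate $(Nn)^{-2\beta/(2\beta+1)}$ over $\beta$-Hölder classes. The upper bound there takes $n\propto N$. The lower bound takes $n\propto N^2$ and $\beta\ge4$, and sets $b=0$.

The estimator is a regression on squared increments, so each particle must be followed from one time to the next. In an image of many identical particles this is often impossible. It is therefore natural to ask how far the rate extends when labels are removed.

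Three features of Ella-Mintsa (2025) that look incidental turn out to govern the answer. The relation $n\propto N^2$ marks the point where labels begin to matter. Setting $b=0$ changes the exponents. The common starting point keeps the population out of equilibrium, which gives an additional source of information.

### 1.2 Related works

With labels, the minimax theory for one path goes back to Hoffmann (1999). Ribordy (2026) treats repeated paths in higher dimension. That paper bounds the $\chi^2$ divergence between transition densities by a multiple of $\|v\|_2^2+n^{-1}\|\nabla v\|_2^2$, where $v$ is the difference of the coefficients. At a fixed time step, Gobet, Hoffmann and Reiß (2004) obtain the exponent $2\beta/(2\beta+3)$, and we borrow their idea of perturbing the coefficients while keeping the speed measure fixed. Chorowski (2018) gives one estimator that is optimal at both low and high frequency.

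Two consecutive unlabelled frames form a *broken sample* (DeGroot and Goel, 1980). Bai and Hsing (2005) and Jiao, Wu and Xu (2025) determine when the evidence against independence in such a sample stays bounded as $N$ grows. Some saturation is thus to be expected, although their results compare a dependent law with a product law.

Chertkov et al. (2010) estimate a diffusivity by approximating the likelihood of two frames. Constant diffusivities are also estimated from count fluctuations, following Smoluchowski; see Goldenshluger and Jacobovic (2021) and Mackay et al. (2024). Wei and Lu (2026) learn potentials from the weak evolution equation of the empirical measure. Li, Cheng and Wong (2026) prove minimax bounds for transport maps from two snapshots. To our knowledge, none of these works gives the minimax rate for a state-dependent $\sigma^2$ from unlabelled paths.

Our proofs use several classical ideas: level crossings as a proxy for local time (Azaïs, 1989), the formula of Dupire (1994), the parametric variance of occupation densities (Castellana and Leadbetter, 1986), and antisymmetric functions of exchangeable pairs (Stein, 1986).

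### 1.3 Main contributions

Put $\alpha=\frac{2\beta}{2\beta+1}$ and $\nu=\frac32-\frac3{2\beta+1}$, and define
$$\psi_{N,n}=\begin{cases}(Nn)^{-\alpha},&N\le n^{1/2},\\ n^{-3\alpha/2},&n^{1/2}\le N\le n^{3/2},\\ N^{-\alpha},&n^{3/2}\le N\le n^{\beta+1/2},\\ (Nn)^{-2\beta/(2\beta+3)},&n^{\beta+1/2}\le N,\end{cases}$$
$$\psi^0_{N,n}=\begin{cases}(Nn)^{-\alpha},&N\le n^{1/2},\\ n^{-3\alpha/2},&n^{1/2}\le N\le n^{\nu},\\ N^{-1/2}n^{-3/4},&n^{\nu}\le N\le n^{3/2},\\ N^{-1},&n^{3/2}\le N\le n^{2\beta},\\ (Nn)^{-\alpha},&n^{2\beta}\le N.\end{cases}$$
Let $\beta\ge2$ and $(\log n)^2\le N\le n^\gamma$. Under the ellipticity and boundedness assumptions of Section 2, we prove the following.

1. With zero drift, the unlabelled minimax risk on any compact interval has order $\psi^0_{N,n}$. Labels therefore do not improve the rate when $N\ge n^{2\beta}$, although the particles are then far too dense to be followed.
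2. With unknown drift, the minimax risk has order $\psi_{N,n}$. For $N>n^{3/2}$ the upper bound assumes that the interval avoids the starting point. Once $N$ is polynomially larger than $n^\nu$, not knowing the drift costs a power of $n$.
3. We bound the Fisher information of the unlabelled sample for perturbations of any width down to an arbitrary power of $1/n$. As a by-product, the labelled lower bound of Ella-Mintsa (2025, Theorem 4.1) holds for all $\beta\ge2$ and $1\le N\le n^\gamma$.

The main results are the two points at which saturation ends and the five regimes beyond them.

### 1.4 Outline of the paper

Section 2 gives the assumptions and the estimators. Sections 3 and 4 state the upper and lower bounds. Section 5 concludes, and Section 6 contains the proofs.

## 2 Framework and assumptions

Fix $\beta\ge2$, $R>0$, $0<\kappa_0<\kappa_1$, $\gamma\ge1$, and a compact interval $I$ of positive length. Let $d$ be the largest integer strictly below $\beta$.

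**Assumption 2.1.** $\kappa_0\le\sigma\le\kappa_1$ on $\mathbb R$.

**Assumption 2.2.** The function $a=\sigma^2$ belongs to $C^2(\mathbb R)\cap C^d(\mathbb R)$, with $\|a^{(i)}\|_\infty\le R$ for $1\le i\le d$ and $|a^{(d)}(x)-a^{(d)}(y)|\le R|x-y|^{\beta-d}$.

**Assumption 2.3.** $b\in C^1(\mathbb R)$, with $\|b\|_\infty\le R$ and $\|b'\|_\infty\le R$.

**Assumption 2.4.** $n\ge2$ and $(\log n)^2\le N\le n^\gamma$.

Let $\Theta$ be the set of pairs $(b,a)$ satisfying Assumptions 2.1–2.3, and let $\Theta_0$ be its subset with $b=0$.

### 2.1 Definitions and notations

Write $\Delta=1/n$ and $\delta=\sqrt\Delta$. The unlabelled sample is equivalent to the counting functions
$$M_k(y)=\#\{j:X^j_{t_k}\le y\},\qquad 0\le k\le n.$$
For $\Theta'\subset\Theta$ put
$$\mathcal R(\Theta')=\inf_{\hat a}\sup_{(b,a)\in\Theta'}\mathbb E\int_I(\hat a-a)^2,$$
where $\hat a$ ranges over the estimators based on $(M_k)$.

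We denote the transition density by $p_t(x,y)$, and set $\rho_t=p_t(0,\cdot)$ and $F_t(y)=\mathbb P(X_t\le y)$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\beta,R,\kappa_0,\kappa_1,\gamma,I$ and on the auxiliary functions fixed below.

Fix a smooth, even probability density $K$ supported in $[-1,1]$. Fix also a bounded kernel $L$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,d$. Write $K_h=h^{-1}K(\cdot/h)$, and likewise $L_h$.

The symbol $[z]$ denotes the projection of $z$ onto $[1/T_0,T_0]$, for a sufficiently large constant $T_0$. We set $[z]=1$ if $z$ is undefined.

### 2.2 Statistics of the unlabelled sample

A *weight* is a function $u\in C_c^\infty(0,1)$. To a weight we attach an empirical measure and a function:
$$\hat U^u(f)=\frac1{Nn}\sum_{k}u(t_k)\sum_{j}f(X^j_{t_k}),\qquad U^u(y)=\int_0^1u(t)\rho_t(y)\,dt.$$
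Fix a nonzero weight $w\ge0$ supported in $(1/2,1)$. We omit the superscript when $u=w$.

The second statistic measures fluctuations of the counts. With $c_*=(4-\sqrt2)\sqrt{2/\pi}$, let
$$\hat Z(g)=\frac1{c_*N\sqrt n}\sum_{k=1}^{n-1}w(t_k)\int g(y)\big(M_{k+1}(y)-2M_k(y)+M_{k-1}(y)\big)^2dy.$$

**Lemma 2.5.** *Let $(b,a)\in\Theta$, $n\ge2$, $N\le n^{3/2}$, $x\in I$ and $n^{-1/3}\le h\le1$. Let $g\in C^2$ be supported in $[x-h,x+h]$, with $\|g^{(i)}\|_\infty=O(h^{-1-i})$ for $i=0,1,2$. Then*
$$\mathbb E\big(\hat Z(g)-\hat U(g\sigma)\big)^2\le\frac Ch\Big(\frac1{Nn}+\frac1{n^{3/2}}\Big).$$

### 2.3 Estimators of the squared diffusion coefficient

Fix $x\in I$.

**Unknown drift.** Take $h=\psi_{N,n}^{1/(2\beta)}$, and put
$$P(y)=\big(1,\tfrac{y-x}h,\dots,(\tfrac{y-x}h)^d\big)^\top,\qquad \mathbf g=K_h(\cdot-x)P,\qquad e_1=P(x).$$
Statistics act entrywise on vectors and matrices. For $N\le n^{3/2}$ we use
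$$\hat a_1(x)=\big[e_1^\top\hat U(\mathbf gP^\top)^{-1}\hat Z(\mathbf g)\big]^2.$$

For larger $N$ we compare early and late times. Let $w_1=w$ and $w_2=w(\cdot/(2\tau))$, where $\tau<1/8$ is a small constant chosen in Section 6.3. Put $U_i=U^{w_i}$ and $V_i=\int w_i'(t)F_t\,dt$. The forward equation gives $V_i=bU_i-\frac12(aU_i)'$. Eliminating $b$, we obtain
$$V_1U_2-V_2U_1=a\mathcal W,\qquad \mathcal W=\tfrac12(U_1U_2'-U_1'U_2).\tag{2.1}$$
For a stationary population, $\mathcal W$ would vanish identically.

With $\eta=h^{(\beta+1)/2}$, set
$$\Lambda^0_g(y,z)=\mathbf 1_{y\le z}\,g(z),\qquad \Lambda^1_g(y,z)=g\big(\tfrac{y+z}2\big)(K_\eta)'(y-z),$$
$$\hat{\mathcal V}(g)=(\hat U^{w_1'}\otimes\hat U^{w_2}-\hat U^{w_2'}\otimes\hat U^{w_1})(\Lambda^0_g),\qquad \hat{\mathcal W}(g)=(\hat U^{w_1}\otimes\hat U^{w_2})(\Lambda_g^1).$$
The estimator is
$$\hat a_2(x)=\big[e_1^\top\hat{\mathcal W}(\mathbf gP^\top)^{-1}\hat{\mathcal V}(\mathbf g)\big].$$

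**Zero drift.** Here $\partial_t\mathbb E(y-X_t)_+=\frac12a(y)\rho_t(y)$, so
$$Q(y):=-2\int w'(t)\,\mathbb E(y-X_t)_+\,dt=a(y)U(y).\tag{2.2}$$
Take $h=(Nn)^{-1/(2\beta+1)}$, and put
$$\hat Q(y)=-2\hat U^{w'}\big((y-\cdot)_+\big),\qquad \hat U_h(y)=\hat U\big(L_h(\cdot-y)\big).$$
For $N\ge n^{3/2}$ we use $\hat a_3(x)=[\hat Q(x)]/[\hat U_h(x)]$.

For $n^\nu\le N\le n^{3/2}$ we use (2.2) only for the local shape of $a$, and obtain its level from $\hat Z$. Let $\ell=N^{1/2}n^{-3/4}$ and $g=K_\ell(\cdot-x)$. Put
$$\lambda_0=\frac{\int g\sigma U}{U(x)},\qquad\lambda_1(y)=\frac{U(y)}{U(x)},\qquad\lambda_2(y)=\frac{Q(y)}{Q(x)}.$$
Since $\sigma U=\sqrt{QU}$,
$$a(x)=\Big(\lambda_0\Big/\int g\sqrt{\lambda_1\lambda_2}\Big)^2.\tag{2.3}$$
We define $\hat a_4(x)$ by replacing the three ratios in (2.3) by
$$[\hat Z(g)/\hat U_h(x)],\qquad[\hat U_h(y)/\hat U_h(x)],\qquad[\hat Q(y)/\hat Q(x)].$$

## 3 Upper bounds of the risk of estimation

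**Theorem 3.1.** *Under Assumption 2.4, the following bounds hold uniformly in $(b,a)\in\Theta$ and $x\in I$.*

1. *If $N\le n^{3/2}$, then $\mathbb E(\hat a_1(x)-a(x))^2\le C\psi_{N,n}$.*
2. *If $N\ge n^{3/2}$ and $0\notin I$, then $\mathbb E(\hat a_2(x)-a(x))^2\le C\psi_{N,n}$.*

For $N\le n^\nu$ we have $\psi^0_{N,n}=\psi_{N,n}$, so $\hat a_1$ also serves for zero drift. Beyond that point, knowing the drift helps.

**Theorem 3.2.** *Under Assumption 2.4, the following bounds hold uniformly in $(0,a)\in\Theta_0$ and $x\in I$.*

1. *If $N\ge n^{3/2}$, then $\mathbb E(\hat a_3(x)-a(x))^2\le C\psi^0_{N,n}$.*
2. *If $n^\nu\le N\le n^{3/2}$, then $\mathbb E(\hat a_4(x)-a(x))^2\le CN^{-1/2}n^{-3/4}$.*

The last rate does not involve $\beta$ because it balances two variances. The level of $a$ over a window of width $\ell$ costs $1/(n^{3/2}\ell)$, and its shape inside the window costs $\ell/N$.

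## 4 Lower bounds of the risk of estimation

### 4.1 Fisher information of the unlabelled sample

Choose $I_0=[x_0,x_0+l_0]\subset I$ with $0\notin I_0$ and $0<l_0\le1$. Choose a nonzero $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$. For $0<h\le1$ and $0<\epsilon\le c_0h^\beta$, put
$$v_i(y)=\epsilon\,\phi\Big(\frac{y-x_0}{l_0h}-i+1\Big),\qquad a_\theta=\frac{\kappa_0^2+\kappa_1^2}2+\sum_{i=1}^{\lfloor1/h\rfloor}\theta_iv_i,\qquad\theta_i\in[0,1].$$
We consider two families, one in divergence form and one with zero drift:
$$\text{(D)}\quad b_\theta=a_\theta'/2,\qquad\qquad\text{(Z)}\quad b_\theta=0.$$
Since $\beta\ge2$, they lie in $\Theta$ and $\Theta_0$ respectively when $c_0$ is small. Let $\mathcal I$ and $\mathcal I^{\rm lab}$ be the Fisher information about one coordinate $\theta_i$ in the unlabelled and labelled samples.

**Proposition 4.1.** *Let $n\ge2$, $1\le N\le n^\gamma$ and $n^{-\gamma-1}\le h\le1$. For every $\theta$ and $i$, both families satisfy $\mathcal I\le\mathcal I^{\rm lab}\le C\epsilon^2h\,Nn$. Moreover,*
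$$\mathcal I\le C\epsilon^2h\big(n^{3/2}+N\min(1,nh^2)\big)\quad\text{in (D)},$$
$$\mathcal I\le C\epsilon^2h\big(n^{3/2}+Nh^{-2}\big)\quad\text{in (Z)}.$$

The term $n^{3/2}$ corresponds to the count fluctuations used by $\hat Z$. The terms proportional to $N$ correspond to the identities (2.1) and (2.2).

### 4.2 Lower bounds on a compact interval

**Theorem 4.2.** *For $n\ge2$ and $1\le N\le n^\gamma$,*
$$\mathcal R(\Theta)\ge c\,\psi_{N,n},\qquad\mathcal R(\Theta_0)\ge c\,\psi^0_{N,n}.$$
*The minimax risk over $\Theta_0$ for the labelled sample is at least $c(Nn)^{-\alpha}$.*

Together with Section 3, this gives the main result.

**Corollary 4.3.** *Under Assumption 2.4, $\mathcal R(\Theta_0)\asymp\psi^0_{N,n}$. If also $0\notin I$ or $N\le n^{3/2}$, then $\mathcal R(\Theta)\asymp\psi_{N,n}$.*

Dividing by $(Nn)^{-\alpha}$ answers the question of Section 1.1. Let $n\to\infty$ under Assumption 2.4. With unknown drift, the rate $(Nn)^{-\alpha}$ is attainable without labels if and only if $N^2=O(n)$. With zero drift, it is attainable if and only if
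$$\min\big(N/\sqrt n,\ n^{2\beta}/N\big)=O(1).$$

## 5 Conclusion

Without labels, adding particles beyond $\sqrt n$ leaves the order of the risk unchanged over a polynomial range. This range ends at $n^\nu$ for zero drift and at $n^{3/2}$ for unknown drift. With zero drift the labelled rate is eventually recovered. With unknown drift one eventually meets the exponent of low-frequency estimation, even though the time step tends to zero.

Our results are one-dimensional and require $\beta\ge2$, and the estimators use the parameters of the class. When the drift is unknown, $N>n^{3/2}$ and $0\in I$, we have proved only the lower bound.

## 6 Proofs

Let $J$ be the set of points within distance $2$ of $I$. In the proofs of Theorems 3.1 and 3.2 we may assume that $n$ is large, because the estimators are bounded and $N\le n^\gamma$.

### 6.1 Preliminary estimates

Let $\varphi_t$ be the $\mathcal N(0,t)$ density, and put
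$$S(x)=\int_0^x\frac1\sigma,\qquad\mu=\Big(\frac b\sigma-\frac{\sigma'}2\Big)\circ S^{-1},\qquad H(x)=\int_0^{S(x)}\mu,\qquad G=-\frac{\mu^2+\mu'}2.$$
The functions $\mu,\mu',G$ are continuous and bounded, uniformly over $\Theta$. Girsanov's theorem applied to $S(X)$ gives the formula of Dacunha-Castelle and Florens-Zmirou (1986):
$$p_t(x,y)=\frac{e^{H(y)-H(x)}}{\sigma(y)}\,\bar q_t(S(x),S(y)),\qquad\bar q_t(\zeta,\zeta')=\varphi_t(\zeta'-\zeta)\,\mathcal E_t(\zeta,\zeta').\tag{6.1}$$
Here $\mathcal E_t(\zeta,\zeta')=\mathbb E\exp\int_0^tG(\widetilde W_s)\,ds$, for a Brownian bridge $\widetilde W$ from $\zeta$ to $\zeta'$ in time $t$. By the Feynman–Kac formula, $\bar q_t$ is the symmetric kernel of $e^{t\mathcal A}$, where $\mathcal A=\frac12\partial^2+G$.

**Lemma 6.1.** *For $0<t\le1$:*

1. *$|\log\mathcal E_t|\le Ct$ and $|\partial_{\zeta'}\mathcal E_t|\le C$;*
2. *$|\partial_t^j\partial_{\zeta'}^i\bar q_t|\le C_jt^{-j-(i+1)/2}$ for $i=0,1$ and $j\ge0$;*
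3. *$|\partial^2_{\zeta'}\bar q_t|\le Ct^{-3/2}e^{-0.45(\zeta-\zeta')^2/t}$.*

*Proof.* The first bound in part 1 holds because $G$ is bounded. Duhamel's formula reads
$$\mathcal E_t(\zeta,\zeta')=1+\int_0^t\!\!\int G(z)\,\mathcal E_s(\zeta,z)\,\varphi_{s(t-s)/t}\Big(z-\zeta-\frac st(\zeta'-\zeta)\Big)dz\,ds.$$
Hence $|\partial_{\zeta'}\mathcal E_t|\le C\int_0^t\frac st\big(\frac{t}{s(t-s)}\big)^{1/2}ds\le C\sqrt t$.

For part 2, differentiate the identity
$$\bar q_t(\zeta,\zeta')=\big\langle e^{(t-2s)\mathcal A}\bar q_s(\zeta,\cdot),\bar q_s(\cdot,\zeta')\big\rangle$$
in $t$ and $\zeta'$, and then set $s=t/4$. The spectral theorem gives $\|\mathcal A^je^{t\mathcal A/2}\|\le C_jt^{-j}$. Part 1 gives $\|\partial^i_{\zeta'}\bar q_s(\cdot,\zeta')\|_2\le Cs^{-1/4-i/2}$.

For part 3, apply the Landau–Kolmogorov inequality
$$\|f'\|_\infty\le C\big(t^{-1}\|f\|_\infty+\|f\|_\infty^{9/10}\|f^{(10)}\|_\infty^{1/10}\big)$$
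on $[t/2,t]$ to $f(s)=\bar q_s(\zeta,\zeta')$. By parts 1 and 2, $\partial_t\bar q_t$ satisfies the required bound. So does $\partial^2_{\zeta'}\bar q_t=2\partial_t\bar q_t-2G(\zeta')\bar q_t$. ∎

From (6.1), Lemma 6.1 and the forward equation we obtain
$$p_t(x,y)\le\frac C{\sqrt t}e^{-c(x-y)^2/t},\qquad\partial_y\log p_t(x,y)=-\frac{S(y)-S(x)}{t\sigma(y)}+O(1),\tag{6.2}$$
$$\partial_t\mathbb P_x(X_t\le y)=\tfrac12\partial_y\big(a(y)p_t(x,y)\big)-b(y)p_t(x,y)=O\big(t^{-1}e^{-c(x-y)^2/t}\big).\tag{6.3}$$
For $t$ bounded away from zero, they also give the following facts.

- The functions $\rho_t,\rho_t',\rho_t''$ are bounded on $\mathbb R$, and $\rho_t\ge c$ on $J$.
- Each time derivative of $\rho_t$ and $F_t$ is bounded on $J$. When $b=0$, the same holds for $\mathbb E(y-X_t)_+$.

In particular, $T_0$ can be chosen so that $[1/T_0,T_0]$ contains the values of $\sigma,a,U,Q,\lambda_0,\lambda_1,\lambda_2$ on $J$.

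For $f\in C_c^\infty(0,1)$ and $j\ge2$, Poisson summation gives
$$\Big|\frac1n\sum_kf(t_k)-\int f\Big|\le C_j\|f^{(j)}\|_\infty n^{-j}.$$
Thus, on $J$, the functions $U^u$, $V_i$ and $Q$ differ from their Riemann sums by less than any fixed power of $1/n$. All our bandwidths and rates exceed a fixed power of $1/n$, so we call such errors *negligible*. Under Assumption 2.4, $e^{-cN}$ is also negligible. We write $U_n^u$ for the Riemann sum of $U^u$, so that $\mathbb E\hat U^u(f)=\int fU^u_n$.

For one path, put $\mathcal O^u(f)=n^{-1}\sum_ku(t_k)f(X_{t_k})$.

**Lemma 6.2.** *Let $f$ be bounded and integrable.*

1. *For every integer $j\ge1$,*
$$\mathbb E\Big(\frac1n\sum_{k=0}^n|f(X_{t_k})|\Big)^j\le j!\,\big(\|f\|_\infty/n+C\|f\|_1\big)^j.$$
*If $\|f\|_\infty/n+\|f\|_1=O(1)$, then $\mathbb P(|\hat U(f)-\mathbb E\hat U(f)|>\varepsilon)\le2e^{-c_\varepsilon N}$ for each $\varepsilon>0$.*
2. *If $f$ is supported in a subinterval of $J$ of length $l$, then*
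$$\mathbb E\,\mathcal O^u(f)^2\le C\Big(\frac{\|f\|_2^2}n+\|f\|_1\Big|\int f\Big|+l\|f\|_1^2\Big).$$

*Proof.* By (6.2), from any starting point the sum in part 1 has mean at most $\|f\|_\infty/n+C\|f\|_1$. Ordering the $j$ times and applying the Markov property gives the moment bound. Bernstein's inequality gives the deviation bound.

In part 2, the diagonal terms contribute at most $C\|f\|_2^2/n$. For $x,y$ in the supporting interval, (6.2) gives
$$|p_s(x,y)-p_s(x,x)|\le Cs^{-1/2}\min(1,l+l^2/s).$$
Hence, for $t$ in the support of $u$,
$$|\mathbb Ef(X_t)f(X_{t+s})|\le C\|f\|_1s^{-1/2}\Big(\Big|\int f\Big|+\|f\|_1\min(1,l+l^2/s)\Big).$$
The right side decreases in $s$. Its Riemann sum over $s=\Delta,2\Delta,\dots,1$ is therefore at most its integral over $(0,1)$, which gives the other two terms. ∎

### 6.2 Proof of Lemma 2.5

For a path $X$ put
$$\xi_k(y)=\mathbf 1_{X_{t_{k+1}}\le y}-2\cdot\mathbf 1_{X_{t_k}\le y}+\mathbf 1_{X_{t_{k-1}}\le y},$$
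and define $\tilde\xi_k$ in the same way for a path $\tilde X$. Set
$$Z(X,\tilde X)=\frac1{c_*\sqrt n}\sum_kw(t_k)\int g\,\xi_k\tilde\xi_k,\qquad Y(X)=Z(X,X)-\mathcal O^w(g\sigma).$$
Only indices with $t_{k-1}\ge1/4$ occur, and
$$\hat Z(g)-\hat U(g\sigma)=\frac1N\sum_{i\ne j}Z(X^i,X^j)+\frac1N\sum_jY(X^j).\tag{6.4}$$

**Distinct paths.** Write $Z=Z(X^1,X^2)$. The first term of (6.4) has second moment at most
$$N^2(\mathbb EZ)^2+4N\,\mathbb E\big(\mathbb E(Z\mid X^1)^2\big)+2\,\mathbb EZ^2.\tag{6.5}$$
On $J$, $\mathbb E\xi_k$ is a second difference of $t\mapsto F_t$, so it is $O(\Delta^2)$. Since $|\xi_k|\le2$ and $\|g\|_1\le C$, we get $|\mathbb EZ|\le Cn^{-7/2}$ and $|\mathbb E(Z\mid X^1)|\le Cn^{-3/2}$. As $N\le n^{3/2}$, the first two terms of (6.5) are $O(n^{-3/2})$.

For the third term we show that, for $k\le l$,
$$\sup_y\int\big(\mathbb E\,\xi_k(y)\xi_l(y')\big)^2dy'\le C\Delta^{3/2}(1+l-k)^{-3/2}.\tag{6.6}$$
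Suppose first that $l\le k+2$. The product vanishes unless the path visits both $y$ and $y'$ during $[t_{k-1},t_{l+1}]$. Conditioning on $X_{t_{k-1}}=z$ and using the exponential martingale inequality gives
$$\mathbb E|\xi_k(y)\xi_l(y')|\le C\int e^{-c\max(|y-z|,|y'-z|)^2/\Delta}dz\le C\delta e^{-c(y-y')^2/\Delta}.$$
This proves (6.6) in that case. Since $\xi_k$ is integer-valued, it also gives $\mathbb E|\xi_k(y)|\le C\delta$.

If $l\ge k+3$, put $s=(l-k-2)\Delta$. By (6.3), the function $y'\mapsto\mathbb E(\xi_l(y')\mid X_{t_{k+1}})$ has $L^2$ norm at most $C\Delta s^{-3/4}$. The Markov property and Minkowski's inequality bound the left side of (6.6) by $C(\delta\Delta s^{-3/4})^2$, as required.

It follows that
$$\mathbb EZ^2=\frac1{c_*^2n}\sum_{k,l}w(t_k)w(t_l)\iint g(y)g(y')\big(\mathbb E\,\xi_k(y)\xi_l(y')\big)^2dy\,dy'\le C\Delta^{3/2}\|g\|_1\|g\|_\infty.$$
So (6.5) is at most $C/(hn^{3/2})$.

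**One path.** Let $\Phi(z,z')=\int_{z\wedge z'}^{z\vee z'}g$ and $\Phi_{k,l}=\Phi(X_{t_k},X_{t_l})$. The parallelogram identity gives
$$\int g\,\xi_k^2=2\Phi_{k,k+1}+2\Phi_{k-1,k}-\Phi_{k-1,k+1}.\tag{6.7}$$
For $s\in\{\Delta,2\Delta\}$ put
$$E_s(z)=s^{-1/2}\,\mathbb E_z\Phi(z,X_s)-\sqrt{2/\pi}\,g(z)\sigma(z).$$
We claim that, for $t\ge1/4$,
$$\|E_s\|_1\le C\Delta h^{-2},\qquad\|E_s\|_\infty\le C\Delta h^{-3},\qquad\Big|\int\rho_tE_s\Big|\le C\Delta.\tag{6.8}$$

Let $\zeta=S(z)$ and $\tilde g=(g\sigma)\circ S^{-1}$. By (6.1), the increment $r=S(X_s)-\zeta$ has density
$$\varphi_s(r)\big(1+\mu(\zeta)r+O((s+r^2)e^{C|r|})\big),$$
and $\Phi(z,X_s)=|r|\int_0^1\tilde g(\zeta+\lambda r)\,d\lambda$. Let $\mathbf E$ average over a uniform $\lambda\in[0,1]$ and an independent $r$ with density proportional to $|r|\varphi_s(r)$. Then
$$\sqrt{\pi/2}\,E_s(z)=\mathbf E\big\{\tilde g(\zeta+\lambda r)(1+\mu(\zeta)r)\big\}-\tilde g(\zeta)+\mathrm{rem}(\zeta),$$
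where $\|\mathrm{rem}\|_p\le C\Delta\|\tilde g\|_p$ for $p=1,\infty$.

The law of $r$ is symmetric and $\mathbf Er^2=2s$. Taylor's formula therefore gives
$$\|E_s\|_p\le C\Delta\big(\|\tilde g\|_p+\|\tilde g'\|_p+\|\tilde g''\|_p\big),$$
which proves the first two bounds of (6.8). For the third, let $\tilde\rho$ be the density of $S(X_t)$. A translation gives
$$\sqrt{\pi/2}\int\rho_tE_s=\int\tilde g(\zeta)\,\mathbf E\big\{\tilde\rho(\zeta-\lambda r)-\tilde\rho(\zeta)+r(\mu\tilde\rho)(\zeta-\lambda r)\big\}d\zeta+O(\Delta).$$
This is $O(\Delta)$, because $\tilde\rho''$ and $(\mu\tilde\rho)'$ are bounded.

For $i=1,2$, write
$$\delta^{-1}\Phi_{k,k+i}=\sqrt i\,\big(\sqrt{2/\pi}\,g\sigma+E_{i\Delta}\big)(X_{t_k})+\varepsilon_{k,i},$$
and insert this in (6.7). Three kinds of terms appear in $Z(X,X)$.

- The terms in $g\sigma$ sum to $\mathcal O^w(g\sigma)$, by the choice of $c_*$, up to a shift of the weights by one step. By Lemma 6.2(1), the shift costs $O(\Delta)$ in $L^2$.
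- The terms in $E_{i\Delta}$ have mean $O(\Delta)$, by (6.8). By Lemma 6.2(1) and $nh^3\ge1$, their second moment is at most $C\Delta^2h^{-4}\le C/(nh)$.
- The $\varepsilon_{k,i}$ are centred given the past at $t_k$, so they are orthogonal at lags of at least two. We have $\Phi(z,z')^2\le|z-z'|\int_{z\wedge z'}^{z\vee z'}g^2$, so (6.2) gives $\mathbb E\varepsilon_{k,i}^2\le C\|g\|_2^2\le C/h$. These terms have variance at most $C/(nh)$.

Thus $|\mathbb EY|\le C\Delta$ and $\mathbb EY^2\le C/(nh)$. The second term of (6.4) has second moment at most $C\Delta^2+C/(Nnh)$. ∎

### 6.3 Proof of Theorem 3.1

**Part 1.** Here $h=(n\min(N,\sqrt n))^{-1/(2\beta+1)}\ge n^{-3/10}$, so Lemma 2.5 applies to the entries of $\mathbf g$. Taylor's formula gives a vector $\vartheta$ with $e_1^\top\vartheta=\sigma(x)$ and $|\sigma-P^\top\vartheta|\le Ch^\beta$ on $[x-h,x+h]$. Lemmas 2.5 and 6.2(1) then give
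$$\mathbb E\big|\hat Z(\mathbf g)-\hat U(\mathbf gP^\top)\vartheta\big|^2\le Ch^{2\beta}.$$
Since $U_n\ge c$ on $J$, the smallest eigenvalue of $\mathbb E\hat U(\mathbf gP^\top)$ is at least $c$. By Lemma 6.2(1), $\|\hat U(\mathbf gP^\top)^{-1}\|\le C$ outside an event of probability $Ce^{-cN}$. The estimator is bounded, so its risk is at most $Ch^{2\beta}+Ce^{-cN}\le C\psi_{N,n}$.

**Part 2.** Now $h=\max\big(N^{-1/(2\beta+1)},(Nn)^{-1/(2\beta+3)}\big)$, so
$$N^{-1}\le h^{2\beta+1},\qquad(Nn)^{-1}\le h^{2\beta+3}.\tag{6.9}$$

*The function $\mathcal W$ does not vanish.* Let $I'\subset J$ be a compact interval that contains $I$ in its interior and avoids $0$. The ratio $U_i'/U_i$ is an average of $\partial_y\log\rho_t$ over the support of $w_i$. By (6.2), on $I'$ we have $|U_1'/U_1|\le C$ and $|U_2'/U_2|\ge c/\tau-C$, with constants independent of $\tau$. Fix $\tau$ so that the second bound exceeds the first by one. Then $|\mathcal W|\ge c$ on $I'$, and $\mathcal W$ has constant sign there.

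*A variance bound.* Let $(u_1,u_2)$ be one of the three pairs of weights in $\hat{\mathcal V}$ and $\hat{\mathcal W}$. For a kernel $\Lambda$, put
$$f_1=\int\Lambda(\cdot,z)U_n^{u_2}(z)\,dz,\qquad f_2=\int\Lambda(y,\cdot)U_n^{u_1}(y)\,dy.$$
The statistic $(\hat U^{u_1}\otimes\hat U^{u_2})(\Lambda)$ has the form $N^{-2}\sum_{i,j}T(X^i,X^j)$. The supports of the weights are separated from each other and from zero. So the two positions entering $\Lambda$ have joint density at most $Ce^{-c(y^2+z^2)}$, whether or not $i=j$. Hoeffding's decomposition for $i\ne j$ and Minkowski's inequality for $i=j$ give
$$\begin{aligned}&\mathbb E\Big((\hat U^{u_1}\otimes\hat U^{u_2})(\Lambda)-\iint\Lambda\,(U_n^{u_1}\otimes U_n^{u_2})\Big)^2\\&\qquad\le\frac CN\sum_{i=1}^2\mathbb E\,\mathcal O^{u_i}(f_i)^2+\frac C{N^2}\iint\Lambda^2e^{-c(y^2+z^2)}.\end{aligned}\tag{6.10}$$

Let $g$ be an entry of $\mathbf g$ or $\mathbf gP^\top$. For $\Lambda_g^0$ we have $|f_1|\le C$ and $|f_2|\le C|g|$, so (6.10) is at most $C/(Nh)$. Riemann errors are negligible, and (2.1) gives
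$$\mathbb E\Big(\hat{\mathcal V}(g)-\int g\,a\mathcal W\Big)^2\le Ch^{2\beta}.\tag{6.11}$$

For $\Lambda^1_g$, the function $f_1$ is supported in $[x-2h,x+2h]$. Integration by parts gives $|f_1|\le Ch^{-2}$ and
$$\int f_1=\frac12\iint g(y)K_\eta(r)\,(U_n^{w_2})'(y-r/2)\,dy\,dr=O(1).$$
The same bounds hold for $f_2$. By Lemma 6.2(2) and (6.9), the right side of (6.10) is at most
$$C\Big(\frac1{Nnh^3}+\frac1{Nh}+\frac1{N^2h\eta^3}\Big)\le C\big(h^{2\beta}+h^{(5\beta-1)/2}\big)\le Ch^{2\beta}.$$

*The bias of $\hat{\mathcal W}$.* Up to a negligible error, the centring in (6.10) equals $\int K_\eta(r)\Psi(r)\,dr$, where
$$\Psi(r)=\frac12\int g(y)\big\{U_1(y+\tfrac r2)U_2'(y-\tfrac r2)-U_1'(y+\tfrac r2)U_2(y-\tfrac r2)\big\}dy.$$
Note that $\Psi(0)=\int g\mathcal W$. Differentiate once in $r$. In each term that contains some $U_i''$, translate $y$ so that this factor no longer depends on $r$. This shows that $\Psi'$ is Lipschitz with constant $C(\|g\|_1+\|g'\|_1)\le C/h$. Since $K$ is even, the bias is $O(\eta^2/h)=O(h^\beta)$. Therefore
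$$\mathbb E\Big(\hat{\mathcal W}(g)-\int g\mathcal W\Big)^2\le Ch^{2\beta}.\tag{6.12}$$

*Conclusion.* For large $n$ we have $[x-h,x+h]\subset I'$, so the matrix $\int\mathbf gP^\top\mathcal W$ is definite with bounded inverse. By (6.12) and Chebyshev's inequality, $\|\hat{\mathcal W}(\mathbf gP^\top)^{-1}\|\le C$ outside an event of probability $Ch^{2\beta}$.

Let $P^\top\vartheta$ be the Taylor polynomial of $a$ at $x$. By (6.11) and (6.12), $\hat{\mathcal V}(\mathbf g)-\hat{\mathcal W}(\mathbf gP^\top)\vartheta$ has second moment $O(h^{2\beta})$. The bound follows as in Part 1. ∎

### 6.4 Proof of Theorem 3.2

When $b=0$, every weight $u$ satisfies $(aU^u)''=-2U^{u'}$. Hence, if $U^{u'}$ has bounded Hölder norm of order $s$ on $J$, then $U^u$ has bounded Hölder norm of order $\min(s+2,\beta)$. Each $U^{w^{(j)}}$ is bounded in $C^2$. After finitely many steps, $U$ has bounded Hölder norm of order $\beta$ on $J$. Thus, within distance one of $I$,
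$$\int L_h(\cdot-y)\,U=U(y)+O(h^\beta).\tag{6.13}$$

**Part 1.** By (6.13) and Lemma 6.2(2),
$$\mathbb E\big(\hat U_h(x)-U(x)\big)^2\le C\Big(h^{2\beta}+\frac1{Nnh}+\frac1N\Big).$$
The statistic $\hat Q(x)$ has negligible bias. It is an average of $N$ independent variables bounded by $C(1+\sup_t|X^j_t|)$, which are sub-Gaussian, so its variance is $O(1/N)$. By (2.2), the risk of $\hat a_3$ is at most $C((Nn)^{-\alpha}+N^{-1})\le C\psi^0_{N,n}$.

**Part 2.** In this range,
$$n^{-1/2}\le h\le n^{-3/(4\beta+2)}\le\ell\le1.$$
Put $\varepsilon^2=N^{-1/2}n^{-3/4}$. Since $\alpha\ge4/5$,
$$\frac\ell N=\frac1{n^{3/2}\ell}=\varepsilon^2,\qquad h^{2\beta}=\frac1{Nnh}\le\varepsilon^2.$$

For $|y-x|\le\ell$, consider the two functions
$$f=g\sigma-\lambda_0L_h(\cdot-x)\qquad\text{and}\qquad f=L_h(\cdot-y)-\lambda_1(y)L_h(\cdot-x).$$
Each is supported in $[x-2\ell,x+2\ell]$, with $\|f\|_1\le C$ and $\|f\|_2^2\le C/h$. Since $U$ is Lipschitz, $\int f=O(\ell)$. By (6.13), $\int fU=O(h^\beta)$. Lemma 6.2(2) therefore gives
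$$\mathbb E\,\hat U(f)^2\le C\Big(h^{2\beta}+\frac1{Nnh}+\frac\ell N\Big)\le C\varepsilon^2.$$
Combining this with Lemma 2.5 at bandwidth $\ell\ge n^{-3/10}$, we obtain
$$\mathbb E\big(\hat Z(g)-\lambda_0\hat U_h(x)\big)^2+\mathbb E\big(\hat U_h(y)-\lambda_1(y)\hat U_h(x)\big)^2\le C\varepsilon^2.$$
Also $|(y-z)_+-\lambda_2(y)(x-z)_+|\le C\ell(1+|z|)$. So $\hat Q(y)-\lambda_2(y)\hat Q(x)$ has negligible mean and variance at most $C\ell^2/N\le C\varepsilon^2$.

By Lemma 6.2(1) and the sub-Gaussian bound of Part 1, both $\hat U_h(x)$ and $\hat Q(x)$ exceed a positive constant outside an event of probability $Ce^{-cN}$. Each of the three clipped ratios therefore has mean squared error $O(\varepsilon^2)$.

All operations in (2.3) are Lipschitz on the clipped range, and $g$ is a probability density. Jensen's inequality completes the proof. ∎

### 6.5 Proof of Proposition 4.1

We use two lemmas, proved in Sections 6.7 and 6.8. The first shows that a score with vanishing marginals retains a bounded amount of information, whatever $N$ is, once the pairing is hidden.

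**Lemma 6.3.** *Let $(X_j,Y_j)_{j\le N}$ be independent pairs with a common positive density $\pi$. Let $\mathcal G$ be generated by $(X_1,\dots,X_N)$ and the unordered collection $\{Y_1,\dots,Y_N\}$. Put*
$$\Pi(x,y,x',y')=\min\{\pi(x,y)\pi(x',y'),\ \pi(x,y')\pi(x',y)\}.$$
*Suppose that $B(x,y,x',y')$ satisfies $\int B^2/\Pi<\infty$ and $\int B\,dx=\int B\,dy=0$. Then the function $\chi=\pi^{-1}\iint B\,dx'dy'$ satisfies*
$$\mathbb E\Big\{\mathbb E\Big(\sum_{j}\chi(X_j,Y_j)\,\Big|\,\mathcal G\Big)^2\Big\}\le16\int\frac{B^2}\Pi.$$

For the second lemma, put
$$\omega_z(x,y)=e^{-(|x-z|+|y-z|)/\delta},\qquad\Upsilon_z(x,y)=\delta^{-1}+|x-z|^{-1}+|y-z|^{-1}.$$

**Lemma 6.4.** *Let $f$ be bounded and supported in an interval of length $h$. Suppose that $|T_z(x,y)|\le C\delta^{-3/2}\omega_z(x,y)$ for $z$ in that interval. Then*
$$\iint\Big(\int f(z)T_z(x,y)\,dz\Big)^2dx\,dy\le C\|f\|_\infty^2h.$$
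*If also $\int f=0$ and $|\partial_zT_z|\le C\delta^{-3/2}\Upsilon_z\omega_z$ for $z\notin\{x,y\}$, the right side may be multiplied by $\min(1,nh^2)$.*

Fix $\theta$ and write $v=v_i$. Let $m=1$ in (D) and $m=1/a_\theta$ in (Z). In both families $H=\pm\frac14\log(a_\theta/a_\theta(0))$ is bounded. By (6.1), the kernel $q_t(x,y)=p_t(x,y)/m(y)$ is a constant multiple of $e^{-H(x)-H(y)}\bar q_t(S(x),S(y))$, so it is symmetric. Differentiating $\int q_t(z,y)m(y)\,dy=1$ gives
$$\int\partial_zq_t(z,y)\,m(y)\,dy=0.\tag{6.14}$$

**Step 1. The derivative of the transition density.** Changing $\theta_i$ by $\lambda$ adds $\lambda\mathcal B$ to the generator, where $\mathcal Bf=\frac12(vf')'$ in (D) and $\mathcal Bf=\frac12vf''$ in (Z). Denote the new density by $p^\lambda$. Duhamel's formula gives
$$p_t^\lambda(x,y)-p_t(x,y)=\lambda\int_0^t\!\!\int p_s(x,z)\,\mathcal B_zp^\lambda_{t-s}(z,y)\,dz\,ds.$$
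After one integration by parts, Lemma 6.1 bounds the inner integral by $C_{v,t}(s(t-s))^{-1/2}$, uniformly in $\lambda$. Hence $p_t$ is Lipschitz in $\theta_i$. After a second integration by parts, no derivative falls on $p^\lambda$, so the inner integral is continuous in $\lambda$.

By dominated convergence, $\dot p=\partial_{\theta_i}p_\Delta$ exists and
$$\dot p(x,y)=-\frac{m(y)}2\int\big\{(mv)(z)\,\Gamma^1_z(x,y)+\iota\,(mv)'(z)\,\Gamma^0_z(x,y)\big\}dz.\tag{6.15}$$
Here $\iota=0$ in (D), $\iota=1$ in (Z), and
$$\Gamma_z^j(x,y)=\int_0^\Delta\partial_z^jq_s(x,z)\,\partial_zq_{\Delta-s}(z,y)\,ds.$$

**Step 2. Bounds on the kernels.** Put
$$\mathsf g_D(s)=s^{-1/2}e^{-0.45D^2/s},\qquad\mathsf f_D(s)=Ds^{-3/2}e^{-0.45D^2/s}.$$
With $D=|S(x)-S(z)|>0$, Lemma 6.1 gives
$$q_s(x,z)\le C\mathsf g_D(s),\qquad|\partial_zq_s(x,z)|\le C(\mathsf g_D+\mathsf f_D)(s),\qquad|\partial_z^2q_s(x,z)|\le C\mathsf f_D(s)/D.$$

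Let $D_1=|S(x)-S(z)|$, $D_2=|S(y)-S(z)|$ and $r=D_1+D_2$. Up to scaling, $\mathsf f_D$ is a Brownian first-passage density and $\mathsf g_D$ is a heat kernel. The strong Markov property gives
$$\mathsf f_{D_1}*\mathsf f_{D_2}=C\mathsf f_r,\qquad\mathsf f_{D_1}*\mathsf g_{D_2}=C\mathsf g_r.$$
Also $(\mathsf g_{D_1}*\mathsf g_{D_2})(\Delta)\le Ce^{-0.45r^2/\Delta}$, because $D_1^2/s+D_2^2/(\Delta-s)\ge r^2/\Delta$. For $j=0,1$ and $z\notin\{x,y\}$, it follows that
$$|\Gamma^j_z|\le C\delta^{-1-j}e^{-0.4r^2/\Delta},\qquad|\partial_z\Gamma_z^j|\le C\delta^{-1-j}\,\Upsilon_z\,e^{-0.4r^2/\Delta}.\tag{6.16}$$
Since $|S(x)-S(y)|\le r$, we also have
$$q_\Delta(x,y)\ge c\,\delta^{-1}e^{-0.5r^2/\Delta}.\tag{6.17}$$
We shall repeatedly use $e^{-0.1r^2/\Delta}\le C\omega_z$.

**Step 3. The score.** Let $\chi=\dot p/p_\Delta$. The ordered frames have joint density
$$\prod_{k=0}^{n-1}\operatorname{per}\big(p_\Delta(x_k^j,x_{k+1}^{j'})\big)_{j,j'},\tag{6.18}$$
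where per denotes the permanent. The logarithmic derivative of the $k$th factor is
$$\Xi_k=\mathbb E\Big(\sum_j\chi(X^j_{t_k},X^j_{t_{k+1}})\,\Big|\,\mathcal G_k\Big).$$
Here $\mathcal G_k$ is generated by the labelled positions at $t_k$ and the unordered positions at $t_{k+1}$.

By (6.14) and (6.15), $\int\dot p\,dy=0$. So the $\Xi_k$ are martingale differences, and
$$\mathcal I=\sum_k\mathbb E\,\Xi_k^2\le N\sum_k\mathbb E\,\chi(X_{t_k},X_{t_{k+1}})^2=\mathcal I^{\rm lab}.$$

Let $T_1$ be a large constant, fixed in Step 4. We first deal with the times $t_k<T_1\delta$. By (6.15)–(6.17) and the Cauchy–Schwarz inequality,
$$\mathbb E\,\chi(X_{t_k},X_{t_{k+1}})^2\le C\delta^{-1}\int(v^2+v'^2)(z)\,\mathbb Ee^{-|X_{t_k}-z|/\delta}\,dz.$$
The interval $I_0$ is at positive distance from $0$, so (6.2) bounds the last expectation by $Ce^{-c\sqrt n}$. As $N$ and $1/h$ are at most polynomial in $n$, these times contribute at most $C\epsilon^2h$ to $\mathcal I^{\rm lab}$, and hence to $\mathcal I$.

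**Step 4. Decomposition of the score.** Fix $t=t_k\ge T_1\delta$ and put $\varrho=q_t(0,\cdot)$. The pair $(X_t,X_{t+\Delta})$ has density
$$\pi(x,y)=m(x)m(y)\varrho(x)q_\Delta(x,y).$$
For $z\in I_0$, (6.2) gives $\varrho(z)\le Ct^2$ and $|(\log\varrho)'(x)|\le C(1+|x-z|)/t$. Hence, if $T_1$ is large enough,
$$\Big|\log\frac{\varrho(x)}{\varrho(z)}\Big|\le\frac{C(r+r^2)}t\le1+0.05\,\frac{r^2}\Delta.\tag{6.19}$$
Using $|e^{s/2}-e^{-s/2}|\le|s|e^{|s|/2}$ and $\sqrt{\varrho(z)}\le Ct$, we deduce that
$$\frac{\varrho(x)+\varrho(z)+|\varrho'(z)|+\delta^{-1}|\varrho(x)-\varrho(z)|}{\sqrt{\varrho(x)}}\le Ce^{0.05r^2/\Delta}.\tag{6.20}$$

Write $\chi=\chi_0+\chi_1+\iota\chi_2$, where
$$\begin{aligned}\pi\chi_0&=-\tfrac12m(x)m(y)\int(mv)(z)\,\varrho(z)\,\Gamma_z^1\,dz,\\ \pi\chi_1&=-\tfrac12m(x)m(y)\int(mv)(z)\,\big(\varrho(x)-\varrho(z)\big)\Gamma_z^1\,dz,\\ \pi\chi_2&=-\tfrac12m(x)m(y)\int(mv)'(z)\,\varrho(x)\,\Gamma_z^0\,dz.\end{aligned}$$
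Each part is centred under $\pi$, by (6.14). By (6.16), (6.17) and (6.20), we can write
$$\sqrt\pi\,\chi_0=\int mv\,T^0_z\,dz,\qquad\sqrt\pi\,\chi_1=\delta\int mv\,T_z^1\,dz,\qquad\sqrt\pi\,\chi_2=\delta\int(mv)'\,T_z^2\,dz.$$
All three kernels satisfy the size bound of Lemma 6.4, and $T^1,T^2$ satisfy its derivative bound. Indeed, the coefficients of $r^2/\Delta$ in the exponent add up to $-0.4+0.25+0.05=-0.1$.

We have $\|mv\|_\infty\le C\epsilon$, $\|(mv)'\|_\infty\le C\epsilon/h$ and $\int(mv)'=0$. Lemma 6.4 gives
$$\int\chi_0^2\pi\le C\epsilon^2h,\qquad\int\chi_1^2\pi\le C\epsilon^2h\Delta,\qquad\int\chi_2^2\pi\le C\epsilon^2h\min(\Delta h^{-2},1).\tag{6.21}$$
Summing over $k$ proves $\mathcal I^{\rm lab}\le C\epsilon^2hNn$. In (D) we also have $\int mv=0$, so
$$\int\chi_1^2\pi\le C\epsilon^2h\,\Delta\min(1,nh^2).\tag{6.22}$$

**Step 5. Removing the labels.** Let $\mathsf u_z=\delta^{-1}\mathbf 1_{[z,z+\delta]}$ and
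$$B(x,y,x',y')=-\tfrac12m(x)m(y)\int(mv)(z)\,\varrho(z)\,\Gamma_z^1(x,y)\,\mathsf u_z(x')\mathsf u_z(y')\,dz.$$
Then $\iint B\,dx'dy'=\pi\chi_0$. By (6.14) and the symmetry of $q$, we have $\int B\,dx=\int B\,dy=0$.

For $z\in I_0$ and $x',y'\in[z,z+\delta]$, formulas (6.1) and (6.19) give
$$\Pi\ge c\,\varrho(z)^2\delta^{-2}e^{-0.55r^2/\Delta-Cr/\delta}\ge c\,\varrho(z)^2\delta^{-2}e^{-0.6r^2/\Delta}.$$
Together with (6.16), this yields
$$\frac{|B|}{\sqrt\Pi}\le C\delta^{-1}\int|v(z)|\,\omega_z(x,y)\,\mathsf u_z(x')\mathsf u_z(y')\,dz.$$
Apply Jensen's inequality to the probability measure $\mathsf u_z(x')\,dz$, and integrate over the four variables. Since $\iint\omega_z^2\,dx\,dy=\delta^2$ and $\int\mathsf u_z^2=\delta^{-1}$,
$$\int\frac{B^2}\Pi\le C\delta^{-1}\|v\|_2^2\le C\epsilon^2h\sqrt n.$$

We use Lemma 6.3 for $\chi_0$, and the fact that conditional expectation contracts $L^2$ for the other two parts. This gives
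$$\mathbb E\,\Xi_k^2\le C\epsilon^2h\sqrt n+3N\int(\chi_1^2+\iota\chi_2^2)\,\pi.$$
Summing over $k$, with (6.22) in (D) and (6.21) in (Z), proves the proposition. ∎

### 6.6 Proof of Theorem 4.2

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Suppose that laws $(P_\theta)_{\theta\in\{0,1\}^M}$ satisfy $\int(\sqrt{dP_\theta}-\sqrt{dP_{\theta'}})^2\le1$ whenever $\theta,\theta'$ differ in one coordinate. Then every estimator of $\theta$ has maximal expected Hamming loss at least $M(2-\sqrt3)/4$.

The likelihood (6.18) is positive and Lipschitz in $\theta_i$, and so is the labelled likelihood. By the Cauchy–Schwarz inequality, the squared Hellinger distance between neighbours is at most a quarter of the supremum of the Fisher information along the edge.

The $\lfloor1/h\rfloor$ functions $v_i$ have disjoint supports, and $\|v_i\|_2^2\asymp\epsilon^2h$. The minimax risk is therefore at least $c\epsilon^2$ whenever $\epsilon\le c_0h^\beta$ and the bound of Proposition 4.1 is at most $4$. It remains to choose $h$ and $\epsilon$. Below, $c_1$ is a small constant, and every choice satisfies $h\ge n^{-\gamma-1}$.

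*The labelled rate.* In (Z), take $h=(Nn)^{-1/(2\beta+1)}$ and $\epsilon=c_1h^\beta$. This gives the lower bound $c(Nn)^{-\alpha}$ over $\Theta_0$, and hence over $\Theta$, with or without labels.

*Unknown drift.* For $N\ge\sqrt n$, use (D) with $h=\psi_{N,n}^{1/(2\beta)}$ and $\epsilon=c_1h^\beta$. In each of the three ranges,
$$h^{2\beta+1}n^{3/2}\le1,\qquad h^{2\beta+1}N\min(1,nh^2)\le1.$$
Hence $\mathcal R(\Theta)\ge c\psi_{N,n}$.

*Zero drift.* Use (Z) with
$$h=\min\big\{1,\ \max(n^{-3/(4\beta+2)},N^{1/2}n^{-3/4})\big\},\qquad\epsilon^2=\frac{c_1^2}{h(n^{3/2}+Nh^{-2})}.$$
Then $\epsilon^2\le c_1^2/(hn^{3/2})\le c_1^2h^{2\beta}$, so the choice is admissible. If $N\le n^{3/2}$, then $Nh^{-2}\le n^{3/2}$ and
$$\epsilon^2\asymp\min\big(n^{-3\alpha/2},N^{-1/2}n^{-3/4}\big).$$
If $N\ge n^{3/2}$, then $\epsilon^2\asymp1/N$. Together with the labelled rate, this gives $\mathcal R(\Theta_0)\ge c\psi^0_{N,n}$. ∎

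### 6.7 Proof of Lemma 6.3

The function $B$ is integrable, by the Cauchy–Schwarz inequality. Define
$$A(x,y,x',y')=\frac{B(x,y,x',y')-B(x,y',x',y)}{\pi(x,y)\pi(x',y')},\qquad A_{ij}=A(X_i,Y_i,X_j,Y_j)\quad(i\ne j).$$
Then $\mathbb EA_{ij}^2\le4\int B^2/\Pi$.

The product of $A_{ij}$ and the joint density of the sample is antisymmetric in $(y_i,y_j)$. Every $\mathcal G$-measurable function is symmetric in these variables. Hence $\mathbb E(A_{ij}\mid\mathcal G)=0$.

The two marginal conditions on $B$ give
$$\mathbb E(A_{ij}\mid X_i,Y_i)=\chi(X_i,Y_i),\qquad\mathbb E(A_{ij}\mid X_j,Y_j)=0.$$
For $N=1$, the first identity, applied with an auxiliary independent pair, proves the lemma.

For $N\ge2$, put $A^\circ_{ij}=A_{ij}-\chi(X_i,Y_i)$. This variable is centred given either pair, and $\mathbb E(A^\circ_{ij})^2\le\mathbb EA_{ij}^2$. Moreover,
$$\mathbb E\Big(\sum_i\chi(X_i,Y_i)\,\Big|\,\mathcal G\Big)=-\frac1{N-1}\,\mathbb E\Big(\sum_{i\ne j}A_{ij}^\circ\,\Big|\,\mathcal G\Big).$$
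Terms with different unordered index pairs are orthogonal. The second moment of the right side is therefore at most
$$\frac{2N}{N-1}\,\mathbb EA_{12}^2\le16\int\frac{B^2}\Pi.\qquad∎$$

### 6.8 Proof of Lemma 6.4

Since $\int\omega_z\,dz\le2\delta$, the Cauchy–Schwarz inequality gives
$$\Big(\int fT_z\,dz\Big)^2\le C\delta^{-2}\int f^2\omega_z\,dz.$$
Integrating in $(x,y)$ proves the first bound.

For the second bound we may assume that $h\le\delta$. Fix $z_0$ in the supporting interval, on which $\omega_z\le C\omega_{z_0}$.

On the set where $\min(|x-z_0|,|y-z_0|)\le2h$, we use
$$\Big|\int fT_z\,dz\Big|\le C\|f\|_\infty h\,\delta^{-3/2}\omega_{z_0}.$$
The integral of $\omega_{z_0}^2$ over this set is $O(h\delta)$, so the set contributes at most $C\|f\|_\infty^2h^3/\Delta$.

On the complement, $\int f=0$ allows us to replace $T_z$ by $T_z-T_{z_0}$. Hence
$$\Big|\int fT_z\,dz\Big|\le C\|f\|_\infty h^2\delta^{-3/2}\,\Upsilon_{z_0}\omega_{z_0}.$$
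The integral of $\Upsilon_{z_0}^2\omega_{z_0}^2$ over the complement is $O(\delta/h)$. This again gives $C\|f\|_\infty^2h^3/\Delta$. ∎
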